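# An Averaging Proof of Existence for Pseudomonotone Set-valued Strong Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of a corrected form of the existence theorem of Ram and Lal. The printed theorem is false, as an interval-valued example shows. Consider a $C$-strongly pseudomonotone map on a compact convex set that vanishes on the diagonal and is $C$-convex and $C$-lower semicontinuous in its second argument. We show that the dual problem has a solution. This point solves the strong vector equilibrium problem if the map is $(-C)$-upper semicontinuous along segments in its first argument. For single-valued maps, this gives exactly the printed theorem. The proof uses a sequence of averages and needs no fixed point theorem, separation theorem, norm or minimization. We also treat the coercive case, and we refute and correct the versions for self-segment-dense sets.

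**MSC:** 90C33; 52A07
**Keywords:** equilibrium problem; pseudomonotone mapping; Klee–Berge lemma; self-segment-dense set

## 1. Introduction

Let $K$ be a convex set, let $Y$ be a topological vector space ordered by a cone $C$, and let $F:K\times K\to 2^Y$. The set-valued strong vector equilibrium problem asks for $x_0\in K$ such that
$$F(x_0,y)\nsubseteq -C\setminus\{0\},\quad \forall y\in K.$$

Fang and Huang [3] studied the case of vector variational inequalities. Kazmi and Khan [6] treated single-valued bifunctions, and Kum and Wong [8] treated set-valued ones. Ram and Lal [13, Theorem 3.2] stated an existence theorem for pseudomonotone $F$ on a compact convex subset of a Hausdorff topological vector space, together with three variants. Their argument uses Fan's KKM lemma, which is equivalent to Brouwer's theorem.

That theorem cannot be proved as printed, because it is false (Example 3.6). We prove it with one word changed: the *lower* semicontinuity along segments becomes *upper* semicontinuity. For single-valued maps the two conditions coincide. The dual problem, which is the second problem posed in [13], needs neither condition, so we solve it under the printed hypotheses.

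The sets to be intersected are convex, and it is known that Brouwer's theorem can then be avoided through a lemma of Klee [7] and Berge [2]. One proof of that lemma separates by a hyperplane and applies induction to the section; see [1, 11]. The simplest proof we know is that of Granas and Lassonde [4, 5], reproduced in [10, Theorem 1]. It passes to a finite-dimensional normed space, minimizes the largest distance to the sets, and obtains a contradiction from the continuity and convexity of the distance functions.

Our proof of the lemma moves in the same direction as theirs, from a point of one set towards a point common to the others. We repeat this move with the weights of a running average, as in fictitious play [14]. A single exact inclusion, (3.1), then replaces the finite-dimensional reduction, the distance functions, the minimizer and the estimates. We have not found this argument in the literature. The induction that applies the lemma is standard [1, 4], and the passage from the dual problem to the original one is Minty's device [12].

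Section 2 fixes the notation. Section 3 contains the proof, with and without compactness, and the counterexample. Section 4 concerns self-segment-dense sets.

## 2. Preliminaries

Throughout, $X$ and $Y$ are real Hausdorff topological vector spaces, $K\subseteq X$ is nonempty, closed and convex, and $C\subseteq Y$ is a closed convex cone with $C\cap(-C)=\{0\}$. The map $F:K\times K\to2^Y$ has nonempty values, and
$$F(x,x)=\{0\},\quad\forall x\in K.$$
We seek $x_0\in K$ satisfying
$$F(x_0,y)\nsubseteq -C\setminus\{0\},\quad\forall y\in K,\tag{2.1}$$
or satisfying the dual condition
$$F(y,x_0)\subseteq -C,\quad\forall y\in K.\tag{2.2}$$

The following definitions agree with those of [13].

**Definition 2.1.** The map $F$ is *$C$-strongly pseudomonotone* if $F(x,y)\nsubseteq -C\setminus\{0\}$ implies $F(y,x)\subseteq -C$, for all $x,y\in K$.

**Definition 2.2.** A map $T$ from a convex set to $2^Y$ is

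(i) *$C$-convex* if $T(tu+(1-t)v)\subseteq tT(u)+(1-t)T(v)-C$ for all $u,v$ and $t\in[0,1]$;

(ii) *$C$-l.s.c. at $u$* if, for each open $V$ meeting $T(u)$, the set $T(v)$ meets $V+C$ for all $v$ near $u$;

(iii) *$C$-u.s.c. at $u$* if, for each open $V\supseteq T(u)$, we have $T(v)\subseteq V+C$ for all $v$ near $u$.

Conditions (ii) and (iii) are identical when $T$ is single-valued.

**Lemma 2.3.** *(a) If $T$ is $C$-convex, then $\{u:T(u)\subseteq -C\}$ and $\{u:T(u)\subseteq -C\setminus\{0\}\}$ are convex.*

*(b) If $T$ is $C$-l.s.c. at a point $u$ of the closure of $\{v:T(v)\subseteq -C\}$, then $T(u)\subseteq -C$.*

*Proof.* (a) Since $C$ is a pointed convex cone, both $Q=-C$ and $Q=-C\setminus\{0\}$ are convex and satisfy $Q-C\subseteq Q$.

(b) The set $V=Y\setminus(-C)$ is open and $V+C\subseteq V$. If $T(u)$ met $V$, then so would $T(v)$ for all $v$ near $u$, contrary to the choice of $u$. ∎

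We write
$$B(y)=\{x\in K:F(y,x)\subseteq -C\},\qquad P(x)=\{y\in K:F(x,y)\subseteq -C\setminus\{0\}\}.$$
The solution set of (2.2) is $\bigcap_{y\in K}B(y)$. Always $x\notin P(x)$, and pseudomonotonicity says that $x\notin B(y)$ implies $y\in P(x)$.

The corrected hypothesis is the following.

**(H)** For all $x,y\in K$, the map $t\mapsto F(ty+(1-t)x,y)$ on $[0,1]$ is $(-C)$-u.s.c. at $t=0$.

## 3. Existence Results for Strong Vector Equilibrium Problems

We begin with the averaging proof of the Klee–Berge lemma.

**Lemma 3.1.** *Let $\Delta\subseteq X$ be a compact convex set covered by closed convex sets $B_1,\dots,B_n$, where $n\ge2$. Suppose that for each $j$ there is $z_j\in\Delta$ lying in every $B_i$ with $i\neq j$. Then some point of $\Delta$ lies in every $B_i$.*

*Proof.* Start with $s_n=z_1+\dots+z_n$. Given $s_k$, a sum of $k$ points of $\Delta$, choose $j$ with $s_k/k\in B_j$ and put $s_{k+1}=s_k+z_j$. We claim that
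$$s_k-z_i\in(k-1)B_i\qquad\text{for all } i \text{ and all } k\ge n.\tag{3.1}$$
For $k=n$ this follows from the convexity of $B_i$. In passing from $k$ to $k+1$ there are two cases.

- If $i=j$, then $s_{k+1}-z_i=s_k\in kB_i$.
- If $i\ne j$, then $s_{k+1}-z_i=(s_k-z_i)+z_j\in(k-1)B_i+B_i=kB_i$.

The averages $s_k/k$ have a cluster point $x\in\Delta$. For each $i$, it is also a cluster point of
$$\frac{k}{k-1}\cdot\frac{s_k}{k}-\frac{z_i}{k-1},$$
which lies in $B_i$ by (3.1). Hence $x\in B_i$. ∎

**Lemma 3.2.** *If (H) holds and $F(x,\cdot)$ is $C$-convex for all $x\in K$, then every solution of (2.2) solves (2.1).*

*Proof.* Let $x_0$ solve (2.2), let $y\in K$, and put $x_t=ty+(1-t)x_0$. For $0<t\le1$,
$$\{0\}=F(x_t,x_t)\subseteq tF(x_t,y)+(1-t)F(x_t,x_0)-C\subseteq tF(x_t,y)-C,\tag{3.2}$$
so $F(x_t,y)$ meets $C$. Suppose that $F(x_0,y)\subseteq -C\setminus\{0\}$. Then $F(x_0,y)$ lies in the open set $V=Y\setminus C$. By (H), $F(x_t,y)\subseteq V-C\subseteq V$ for small $t>0$, a contradiction. ∎

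**Theorem 3.3.** *Let $K$ be compact, and assume that*

(i) *$F$ is $C$-strongly pseudomonotone;*

(ii) *$F(x,\cdot)$ is $C$-convex and $C$-l.s.c. for all $x\in K$.*

*Then (2.2) has a solution. If (H) also holds, this point solves (2.1).*

*Proof.* By Lemma 2.3, each $B(y)$ is closed and convex, and each $P(x)$ is convex. By compactness and Lemma 3.2, it suffices to show that
$$\Delta\cap B(y_1)\cap\dots\cap B(y_n)\neq\emptyset,\qquad\text{where }\Delta=\operatorname{co}\{y_1,\dots,y_n\},\tag{3.3}$$
for all $y_1,\dots,y_n\in K$.

The sets $B(y_i)$ cover $\Delta$. Indeed, if $x\in\Delta$ belonged to none of them, then $P(x)$ would contain every $y_i$, and hence would contain $x$.

This proves (3.3) for $n=1$. For $n\geq2$, the induction hypothesis with $y_j$ omitted gives $z_j\in\Delta\cap\bigcap_{i\ne j}B(y_i)$. The set $\Delta$ is compact, being a continuous image of a simplex, so Lemma 3.1 gives (3.3). ∎

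This completes the proof of the main theorem. The noncompact version follows from it.

**Theorem 3.4.** *Assume (i) and (ii) of Theorem 3.3. In place of compactness of $K$, suppose that there is a compact convex $K_0\subseteq X$ such that for each $x\in K\setminus K_0$ some $y\in K\cap K_0$ satisfies $F(y,x)\nsubseteq -C$. Then (2.2) has a solution in $K_0$. If (H) also holds, this point solves (2.1).*

*Proof.* The set $K\cap K_0$ is nonempty, compact and convex, so we may assume $K_0\subseteq K$. For finite $S\subseteq K$, the set $L=\operatorname{co}(K_0\cup S)$ is a continuous image of the product of $K_0$ and a simplex, hence is compact. Theorem 3.3 on $L$ gives a point of $\bigcap_{y\in L}B(y)$, and the hypothesis forces this point into $K_0$. Thus the compact sets $K_0\cap B(y)$, $y\in K$, have the finite intersection property, and so have a common point. Lemma 3.2 gives the last assertion. ∎

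The coercivity condition of [13, Theorem 3.3] requires $F(y,x)\subseteq C\setminus\{0\}$, which implies ours.

**Remark 3.5.** Theorems 3.2 and 3.3 of [13] assume (H) with "l.s.c." in place of "u.s.c.". For single-valued $F$, they are therefore contained in the theorems above. For set-valued $F$, the error is in display (3.3) of [13], which concludes $F(x_t,y)\subseteq C$ from an inclusion of the form (3.2). That inclusion shows only that $F(x_t,y)$ meets $C$.

The printed l.s.c. condition can replace (H) in our results if each $T=F(x,\cdot)$ satisfies, in addition,
$$tT(u)+(1-t)T(v)\subseteq T(tu+(1-t)v)+C$$
for all $u,v\in K$ and $t\in[0,1]$. In the proof of Lemma 3.2 we then have $tF(x_t,y)+(1-t)F(x_t,x_0)\subseteq C$, so $F(x_t,y)\subseteq C$ for $t>0$. Lemma 2.3(b), applied to the cone $-C$, gives $F(x_0,y)\subseteq C$, which implies (2.1).

Some correction is unavoidable.

**Example 3.6.** Let $X=Y=\mathbb R$, $C=[0,\infty)$ and $K=[-1,1]$. Put $\sigma(x)=1$ for $x\ge0$ and $\sigma(x)=-1$ for $x<0$, and define the compact intervals
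$$F(x,y)=\big[-|y-x|,\ \sigma(x)(y-x)\big].$$
Then $F(x,x)=\{0\}$, and the other printed hypotheses hold as follows.

- Both endpoints are continuous in $y$, and the upper one is affine in $y$. Hence $F(x,\cdot)$ is $C$-l.s.c. and $C$-convex.
- Since $\sigma$ is nondecreasing, $\sigma(x)(y-x)\ge0$ implies $\sigma(y)(x-y)\le0$. Hence $F$ is $C$-strongly pseudomonotone.
- For $x_t=ty+(1-t)x$ we have $\sigma(x_t)(y-x)\ge\sigma(x)(y-x)$, so $F(x_t,y)\supseteq(1-t)F(x,y)$. Hence $t\mapsto F(x_t,y)$ is lower semicontinuous at $0$ in the ordinary sense, and in particular $(-C)$-l.s.c.

However, $F(x,-1)=\{-1-x\}\subseteq(-\infty,0)$ for $x\ge0$, and $F(x,0)=\{x\}\subseteq(-\infty,0)$ for $x<0$. So (2.1) has no solution, although $0$ solves (2.2). This refutes Lemma 3.1 and Theorems 3.2 and 3.3 of [13], the last with $K_0=K$.

## 4. Self-segment-dense Sets and Strong Vector Equilibrium Problems

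Following László and Viorel [9], a dense subset $D$ of $K$ is *self-segment-dense* if $D\cap[u,v]$ is dense in $[u,v]$ whenever $u,v\in D$.

The next theorem corrects Theorems 4.2 and 4.3 of [13]. It places the semicontinuity assumptions in the variables where the argument needs them. For problem (2.1), it also requires (H) and the convexity of $F(x,\cdot)$ for every $x\in K$. Local convexity of the spaces is not needed.

**Theorem 4.1.** *Let $D$ be self-segment-dense in $K$, and assume that*

(i) *$F$ is $C$-strongly pseudomonotone;*

(ii) *$F(x,\cdot)$ is $C$-convex and $C$-l.s.c. on $K$ for all $x\in D$;*

(iii) *$F(\cdot,x)$ is $C$-l.s.c. at each point of $K\setminus D$, for all $x\in K$;*

(iv) *there is a compact convex $K_0\subseteq X$ such that for each $x\in K\setminus K_0$ some $y\in D\cap K_0$ satisfies $F(y,x)\nsubseteq -C$ (for compact $K$, take $K_0=K$).*

*Then (2.2) has a solution in $K_0$. If also (H) holds and $F(x,\cdot)$ is $C$-convex for all $x\in K$, this point solves (2.1).*

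*Proof.* Let $y_1,\dots,y_n\in D$, let $\Delta$ be their convex hull, and let $A$ be the closure of $D\cap\Delta$. The set $A$ contains $[u,v]$ for $u,v\in D\cap\Delta$, and hence, by continuity, for $u,v\in A$. So $A$ is convex and contains every $y_i$, which gives $A=\Delta$. (For locally convex $X$, this is [9, Lemma 3.1].)

As in Theorem 3.3, the closed convex sets $B(y_i)$ cover $D\cap\Delta$. They therefore cover $\Delta$, and the same induction proves (3.3) for points of $D$.

As before, assume $K_0\subseteq K$. For finite $S\subseteq D$, put $L=\operatorname{co}(K_0\cup S)$. By (3.3) and compactness of $L$, the sets $B(y)$ with $y\in D\cap L$ have a common point in $L$. By (iv), this point lies in $K_0$. Compactness of $K_0$ now gives $x_0\in K_0\cap\bigcap_{y\in D}B(y)$.

Lemma 2.3(b), applied to $F(\cdot,x_0)$, extends the inclusion $F(y,x_0)\subseteq -C$ from $D$ to $K$. Lemma 3.2 gives the last assertion. ∎

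Convexity only at the points of $D$ does not suffice for (2.1), even for single-valued maps.

**Example 4.2.** Let $K=[0,1]^2$, $E=[0,1]\times\{0\}$, $Y=\mathbb R$ and $C=[0,\infty)$. The set $D=K\setminus E$ is convex and dense in $K$, hence self-segment-dense. Let $\chi$ be the indicator function of $E\times E$, and put $F=\{f\}$, where
$$f(x,y)=y_2-x_2-\chi(x,y)\,|y_1-x_1|.$$
This function has the following properties.

- $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$, so $F$ is $C$-strongly pseudomonotone.
- $f$ is jointly lower semicontinuous, because $E\times E$ is closed.
- $f(x,\cdot)$ is affine for $x\in D$.
- $f(ty+(1-t)x,y)=(1-t)f(x,y)$, which is continuous in $t$.

Thus all hypotheses of [13, Theorems 4.2 and 4.3] hold, with $K_0=K$, whichever variable their semicontinuity conditions refer to. Yet $f(x,(0,0))<0$ for $x\in D$, and $f(x,y)<0$ for distinct $x,y\in E$. So (2.1) has no solution.
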